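\documentclass[letterpaper, 11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\re}{\mathrm{Re}\,}


\begin{document}

\title{On the Limits of Closed-Form Expressions for the Capacity of Memoryless Noncoherent Rayleigh-Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The capacity $C(P)$ of the memoryless noncoherent single-antenna Rayleigh-fading channel under an average power constraint is studied as a function of the signal to noise ratio (SNR) $P$. Where two mass points are optimal, de la Kethulle de Ryhove, Marina and \O ien expressed it through hypergeometric functions whose parameters depend on the root of a transcendental equation. Two limits on the simplification of this expression are proved. Firstly, $C$ is infinitely differentiable but satisfies no algebraic differential equation on any SNR interval, whatever the number of mass points. This excludes every finite formula in elementary functions and hypergeometric functions with fixed parameters, even if roots of nonsingular systems of equations in these functions are allowed. Secondly, on no interval where two mass points are optimal can $C$, or the optimal probability of the nonzero mass point, be built in finitely many steps from functions meromorphic on $\CC^k$, logarithms, incomplete beta functions with variable parameters, derivatives, antiderivatives and roots of polynomials.
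\end{abstract}

\section{Introduction}

When a wireless channel varies too quickly for its gain to be estimated, it must be used noncoherently, and its capacity becomes much harder to write down. With Rayleigh fading known to the receiver, the capacity at signal to noise ratio (SNR) $P$ is $e^{1/P}E_1(1/P)$, where $E_1$ is the exponential integral. Nothing comparable is known when neither end knows the fading, even for the memoryless single-antenna channel with an average power constraint, which is the subject of this paper.

For this channel, Abou-Faycal, Trott and Shamai~\cite{ats} proved that the optimal input magnitude takes finitely many values, including zero. Their computations indicated that two values suffice at low SNR and that further ones arrive from infinity as the SNR grows. Capacity bounds and high SNR asymptotics were given in~\cite{taricco, lapidoth}. Favano \textit{et al.}~\cite{favano1, favano2} later studied the small power regimes and the number of mass points under average and peak power constraints.

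An exact expression for the capacity $C(P)$, valid when two mass points are optimal, was found by de la Kethulle de Ryhove, Marina and \O ien~\cite{source}. It differs from the coherent formula in two ways. The SNR enters the \emph{parameters} of its hypergeometric functions, and not only their arguments. Moreover, these parameters must be determined by \emph{root-finding}. Rezki, Haccoun and Gagnon~\cite{rezki} pointed out that an analytical solution of the equation concerned would be desirable. By truncating a low SNR expansion, they reached a formula involving only elementary functions and the root of an elementary equation.

In this paper, we show that neither feature can be removed, in the following senses. Theorem~\ref{th:da} states that $C$ satisfies no algebraic differential equation on any interval. Thus no formula in elementary functions and hypergeometric functions with fixed parameters is exact on any range of SNR values, even with nonsingular root-finding. This applies in particular to formulas of the type obtained in~\cite{rezki}. (The coherent capacity, by contrast, solves $P^2h'+h=P$.) Theorem~\ref{th:mono} concerns the range where two mass points are optimal. It states that the root-finding cannot be eliminated there within a large class of explicit functions, which contains all the special functions used in~\cite{source} with variable parameters.

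Earlier negative results on capacity formulas are of other kinds. Boche, Schaefer and Poor~\cite{boche} showed that the capacity of finite-state channels is not computable. The closest work is that of Khan~\cite{khan}, who showed that for almost every one-bit channel with at least two receive antennas the capacity is not analytic on the whole power axis. Nonanalyticity leaves room for formulas with case distinctions, whereas our results exclude formulas on arbitrarily short intervals. We know of no earlier proof of either of our two properties for a channel capacity.

The methods have several sources. Theorem~\ref{th:da} is an analogue of H\"older's theorem on the gamma function (see~\cite{rubel}), and we reduce it to the known algebraic independence of the polylogarithms~\cite{minh}. To reach all SNR values we prove that $C$ stays infinitely differentiable when a mass point appears, unlike the capacity of the peak-limited Gaussian channel~\cite{fan}. That proof counts zeros by the oscillation theorem~\cite{karlin}, which was applied to this channel in~\cite{favano1}, and follows mass points by Hurwitz's theorem, as Barletta and Dytso~\cite{barletta} do for the Gaussian channel. Theorem~\ref{th:mono} uses the monodromy method of Arnold and Khovanskii~\cite{alekseev, khovanskii}. We show that a scaling limit of the capacity equation resembles $\tan x-x=a$, which was treated by this method in~\cite{kanel}.

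Sec.~\ref{sec:cm} describes the channel and the regularity of its capacity. Sec.~\ref{sec:two} analyses inputs with two mass points, also for complex SNR values. The two theorems are proved in Sec.~\ref{sec:main}, and Sec.~\ref{sec:concl} concludes. Technical proofs are placed in the appendices.

\section{Channel Model}
\label{sec:cm}

Each use of the channel is described by
\begin{equation}
  V=AU+W,
\end{equation}
where $A$ and $W$ are independent $\mathcal{N}_{\CC}(0,1)$ variables, drawn afresh at each use and unknown at both ends. The input magnitude $X=|U|$ must satisfy $E[X^2]\le P$, so that $P$ is the SNR. Given $X=x$, the sufficient statistic $T=|V|^2$ is exponential with \emph{rate} $1/(1+x^2)\in(0,1]$. We label mass points by their rates, so that the origin has rate~$1$. The capacity in nats, $C(P)=\max I(X;T)$, is concave in $P$.

For an input with output density $f$, put
\begin{equation}
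  D(\xi)\triangleq\int_0^\infty \xi e^{-\xi t}\log\frac{\xi e^{-\xi t}}{f(t)}\,\ud t .
\end{equation}
We use the following results of~\cite{ats}. The mutual information is weakly continuous on the weakly compact set of laws with $E[X^2]\le P$. For each $P>0$ it has exactly one maximiser, which has finitely many mass points, one of them at the origin. For this maximiser there is a $\gamma\ge0$ such that
\begin{equation}
  \label{eq:kkt}
  D(\xi)\le C(P)+\gamma\,(1/\xi-1-P),\qquad 0<\xi\le1,
\end{equation}
with equality at the mass points. Conversely, suppose that an input has power exactly $P$, and that for some $\gamma\ge0$ each of its mass points maximises $D(\xi)-\gamma/\xi$ over $(0,1]$. Then it is optimal, and $\gamma$ is a supergradient of $C$ at $P$. This is because the mutual information of any other input is at most its average of $D$.

The next result is proved in Appendices~A and~B.

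\begin{proposition}
\label{prop:reg}
The function $C$ is infinitely differentiable on $(0,\infty)$. For every $P_0>0$, it coincides on some interval $(P_0-\delta,P_0]$ with a function analytic at $P_0$. The number of mass points is nondecreasing in $P$. On any open interval where this number is constant, $C$ and the optimal rates and probabilities are analytic.
\end{proposition}

\section{The Capacity Equation When The Input Distribution Has Two Mass Points}
\label{sec:two}

\subsection{Expressions for $I(P,r)$ and Its Derivatives}

Let $X^2=1/r$ with probability $a=Pr$, and $X=0$ otherwise. Define
\begin{equation}
  \lambda\triangleq\frac{r}{1+r},\qquad s\triangleq\frac{a}{1-a},\qquad \beta\triangleq s\lambda ,
\end{equation}
and note that $1-P\lambda=(1-a)(1+\beta)$. The mutual information computed in~\cite{source} can be written, as in~\cite[Lemma~1]{rezki},
\begin{equation}
  \label{eq:I}
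  I(P,r)=P-\log(1-P\lambda)+Pr\log\lambda-P\lambda\,(1+M),
\end{equation}
where
\begin{equation}
  \label{eq:M}
  M\triangleq\frac1r\,{}_2F_1\big(1,r;1+r;-1/\beta\big)=\beta^r\int_\beta^\infty\frac{u^{-r}}{1+u}\,\ud u .
\end{equation}
(To check~(\ref{eq:I}), substitute $u=\beta e^{(1-\lambda)t}$ in the output entropy and integrate by parts twice.) For $0<r,\beta<1$, writing the last integral as $\int_0^\infty-\int_0^\beta$ gives
\begin{equation}
  \label{eq:Phi}
  M=\frac{\pi\beta^r}{\sin\pi r}+\Phi_1(\beta,r),\qquad
  \Phi_m(\beta,r)\triangleq\sum_{k=1}^\infty\frac{(-\beta)^k}{(k-r)^m}.
\end{equation}
This is a form of the continuation formula of~\cite{source}. Each $\Phi_m$ is holomorphic for $|\beta|,|r|<1$.

We have $\beta\,\partial M/\partial\beta=rM-\beta/(1+\beta)$. With $P$ and $r$ as independent variables, we also have $P\,\partial_P\log\beta=1+s$ and $r\,\partial_r\log\beta=2-\lambda+s$. Writing $b(r)=\pi\lambda/\sin\pi r$, which is holomorphic near $0$ with $b(0)=1$, we obtain
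\begin{align}
  P\,\partial_PI-I&=\log(1-P\lambda)+\frac{\beta}{r}-\beta M,\label{eq:IP}\\
  \frac{\partial_rI}{P}&=\log\lambda+\frac1{1+r}+\frac{s}{(1+r)^3(1+\beta)}\nonumber\\
  &\quad-b\,\beta^r\Big(\log\beta+\frac{b'}{b}+2-\lambda+s\Big)-\partial_r(\lambda\Phi_1).\label{eq:Ir}
\end{align}
The equation solved numerically in~\cite{source} is equivalent to $\partial_rI=0$.

\subsection{Behaviour for Large $|\log P|$}
\label{sec:scaling}

We now let $P=e^{-\ell}$, with $\ell\in\CC\setminus(-\infty,0]$ of large modulus. Using principal logarithms, set
\begin{equation}
  \label{eq:scal}
  \Lambda=\log\ell,\qquad y=\Lambda-\log\Lambda,\qquad \zeta=\ell e^{\ell}-y,\qquad r=\frac{y+z}{\ell},
\end{equation}
so that $z$ replaces $r$ as the unknown. Then
\begin{equation}
  1-a=\frac{\zeta-z}{\zeta+y},\qquad s=\frac{y+z}{\zeta-z}.
\end{equation}
We continue $I$ by means of~(\ref{eq:I}) and~(\ref{eq:Phi}), taking $\beta^r=e^{r\log\beta}$ and
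\begin{align*}
  \log r&=\log(y+z)-\Lambda, & \log\beta&=-\ell+\log r+\log\lambda-\log(1-a),\\
  \log\lambda&=\log r-\log(1+r), & \log(1-P\lambda)&=\log(1-a)+\log(1+\beta).
\end{align*}
The logarithms of $y+z$, $1+r$ and $1+\beta$ are principal. Only the branch of $\log(1-a)$ remains to be chosen.

\begin{lemma}
\label{lem:scal}
Fix $K>0$. As $|\ell|\to\infty$,
\begin{equation}
  \label{eq:lim}
  \frac{\partial_rI}{P\Lambda}=e^{-z}-1+\frac1{\zeta-z}+o(1),\qquad
  \frac{P\,\partial_PI-I}{\Lambda}=\frac1{\zeta-z}+o(1),
\end{equation}
uniformly for $|z|\le K$, $|\zeta-z|\ge1/K$ and $|\log(1-a)|\le|\Lambda|^{1/2}$.
\end{lemma}

\begin{proof}
We have $r=O(|\Lambda/\ell|)$ and $s=(1+o(1))\Lambda/(\zeta-z)$, and so $\beta=O(|\Lambda^2/\ell|)$. Also $\log\lambda=-(1+o(1))\Lambda$ and $\log\beta=-\ell+O(|\Lambda|)$. Hence
\[
  \beta^r=(1+o(1))\,e^{-y-z}=(1+o(1))\,\frac{\Lambda}{\ell}\,e^{-z}.
\]
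The five terms on the right of~(\ref{eq:Ir}) are therefore, up to errors $o(|\Lambda|)$, equal to $-\Lambda$, $0$, $\Lambda/(\zeta-z)$, $\Lambda e^{-z}$ and $0$, the last being $O(|\Lambda\beta|)$. In~(\ref{eq:IP}), the logarithm is $o(|\Lambda|)$ and $\beta/r=s/(1+r)$. Finally $\beta M=s\lambda M$, where $\lambda M=b\beta^r+\lambda\Phi_1=o(1)$.
\end{proof}

On the circle $|z|=\frac12$ we have $|e^{-z}-1|>\frac13$. Suppose that $|\zeta|\ge10$, that $|\ell|$ is large, and that a branch of $\log(1-a)$ obeying the bound of the lemma has been chosen on $|z|\le\frac12$. By Rouch\'e's theorem, $\partial_rI$ then has exactly one zero in $|z|<\frac12$, and it is simple. We call it the \emph{central root}. These conditions hold, with the principal branch, throughout a half-plane $\re\ell>\ell_0$. The central root is holomorphic there, and by uniqueness it is real for real $\ell$.

\begin{lemma}
\label{lem:low}
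For all small $P>0$, the optimal input has two mass points and is given by the central root. In particular, its parameter $r$ satisfies $r\sim(\log\ell)/\ell$ as $P\to0$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the value of $\partial_PI$ at the central root. Then $I-\gamma P$ is stationary there in $(P,r)$, and so also in the coordinates $(a,\lambda)$. With $\Psi(\xi)=D(\xi)-\gamma/\xi$, its derivatives in these coordinates are $\Psi(\lambda)-\Psi(1)$ and $a\Psi'(\lambda)$. Both vanish, so the input defines a critical configuration in the sense of Appendix~A. Since $r$ and $\lambda M$ tend to $0$, (\ref{eq:I}) and~(\ref{eq:IP}) give $I/P\to1$ and $\gamma\to1$. Thus $\lambda<\gamma$ for small $P$, and the input is optimal by Lemma~\ref{lem:crit}.
\end{proof}

By Lemma~\ref{lem:low} and Proposition~\ref{prop:reg}, the SNR values at which two mass points are optimal form an interval, whose interior we write as $(0,P_2)$. On it, $C(P)$, the optimal $r=r(P)$ and the optimal probability $a^*(P)=P\,r(P)$ are analytic, and
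\begin{equation}
  \label{eq:env}
  C(P)=I(P,r(P)),\qquad C'(P)=\partial_PI(P,r(P)).
\end{equation}

\section{Nonexistence of Simpler Closed-Form Expressions}
\label{sec:main}

\subsection{Case I: Special Functions with Fixed Parameters}

A smooth function $h$ on an interval is \emph{differentially algebraic} if it satisfies
\[
  Q(P,h,h',\ldots,h^{(k)})=0
\]
for some nonzero complex polynomial $Q$. For analytic $h$, this is equivalent to $h$ and its derivatives generating a field of finite transcendence degree over $\CC$~\cite{rubel}. The latter condition, with partial derivatives, serves as the definition in several variables. By the chain rule it is preserved by arithmetic, differentiation and composition, and by solving a finite system of equations with nonsingular Jacobian. In one variable it is also preserved by taking antiderivatives.

The class thus contains the elementary functions, the Lambert function, and the hypergeometric and Meijer $G$ functions with fixed parameters. It also contains everything obtained from them by these operations.

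\begin{theorem}
\label{th:da}
The capacity $C$ is not differentially algebraic on any open subinterval of $(0,\infty)$. The probability $a^*$ is not differentially algebraic on any open subinterval of $(0,P_2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: descent to low SNR.} Suppose that $q(P)=Q(P,C,\ldots,C^{(k)})$ vanishes on an interval, and let $P_0$ be the left endpoint of the largest such interval containing it. By Proposition~\ref{prop:reg}, $q$ is infinitely differentiable. If $P_0>0$, all its derivatives vanish at $P_0$. To the left of $P_0$ it agrees with a function analytic at $P_0$, so it vanishes there too, a contradiction. Hence $P_0=0$. From now on we work on a short interval $(0,\delta)$, on which Lemma~\ref{lem:low} holds and $r,\beta<1$.

\emph{Step 2: an elementary relation between $r$ and $C$.} Using~(\ref{eq:env}), we eliminate $M$ between~(\ref{eq:I}) and~(\ref{eq:IP}). Since $P\lambda/\beta=1/r-P$ and $\lambda+\lambda/r=1$, the result is $H(r(P),P)=0$, where
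\begin{equation}
  \label{eq:H}
  H(r,P)\triangleq C+\log(1-P\lambda)-Pr\log\lambda+\Big(\frac1r-P\Big)\big(C-PC'+\log(1-P\lambda)\big).
\end{equation}
Here $r$ is a free variable, $\lambda=r/(1+r)$, and $C$ and $C'$ are evaluated at $P$. For fixed $P$, the function $H+Pr\log r$ is meromorphic at $r=0$, so $H$ does not vanish identically in $r$. There is therefore a least $j\ge1$ for which $\partial_r^jH(r(P),P)$ is not identically zero. Differentiating $\partial_r^{j-1}H(r(P),P)=0$ gives
\[
  r'=-\,\partial_P\partial_r^{j-1}H\big/\partial_r^jH .
\]
Now evaluate everything at $r=r(P)$ and consider the field of functions
\[
  \mathcal K=\CC\big(P,\,r,\,\log\lambda,\,\log(1-P\lambda),\,\log\beta,\,\beta^r,\,e^{i\pi r},\,C,\,C',\,C'',\ldots\big).
\]
It contains $r'$, and is therefore closed under differentiation. By our assumption on $C$, it has finite transcendence degree.

\emph{Step 3: $\mathcal K$ contains every $\Phi_m$.} It contains $M$ by~(\ref{eq:I}), and hence $\Phi_1$ by~(\ref{eq:Phi}). It also contains $\Phi_0=-\beta/(1+\beta)$. Termwise differentiation gives
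\[
  \frac{\ud\Phi_m}{\ud P}=\frac{\beta'}{\beta}\,(\Phi_{m-1}+r\Phi_m)+m\,r'\,\Phi_{m+1}.
\]
As $r$ is not constant, induction proves the claim. Consequently there are an integer $m$ and a nonzero complex polynomial $Q_1$ such that
\[
  J(\beta,r)\triangleq Q_1\big(\Phi_1(\beta,r),\ldots,\Phi_m(\beta,r)\big)
\]
vanishes along the curve $(\beta(P),r(P))$.

\emph{Step 4: $J$ vanishes identically.} The function $J$ is holomorphic near $(0,0)$. If it were nonzero, we could write $J=\beta^j\big(c\,r^k+O(r^{k+1})+O(\beta)\big)$ for some integers $j,k\ge0$ and some $c\ne0$. On our curve, $r\sim(\log\ell)/\ell$ and $0<\beta<e^{-\ell}$ for large $\ell$, so $\beta=o(r^k)$. Then $J$ would not vanish for small $P$. Hence $J\equiv0$, and setting $r=0$ yields
\begin{equation}
  \label{eq:Li}
  Q_1\big(\Li_1(x),\ldots,\Li_m(x)\big)=0\quad(|x|<1),\qquad \Li_j(x)\triangleq\sum_{k=1}^\infty\frac{x^k}{k^j}.
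\end{equation}

\emph{Step 5: the contradiction.} The polylogarithms are algebraically independent~\cite{minh}. We recall why, taking $x=\frac12$ as base point. A loop around $0$ fixes the series $\Li_j$ and adds $2\pi i$ to $\log x$. A loop around $1$ fixes $\log x$ and adds $-2\pi i(\log x)^{j-1}/(j-1)!$ to $\Li_j$. Conjugating the second loop by powers of the first gives loops that fix $\log x$ and add to $(\Li_j)_{j\le m}$ the vectors
\[
  \Big(-2\pi i\,\frac{(\log x+2\pi ik)^{j-1}}{(j-1)!}\Big)_{j\le m},\qquad k=0,\ldots,m-1 .
\]
These form a basis of $\CC^m$, by the Vandermonde determinant. Continuing~(\ref{eq:Li}), we find that $Q_1$ vanishes on a translate of their integer span. So $Q_1=0$, a contradiction.

Finally, if $a^*$ were differentially algebraic on part of $(0,P_2)$, then by analyticity $r$ would be so on $(0,\delta)$. The relation $H(r(P),P)=0$ is a first-order linear differential equation for $C$, with coefficients elementary in $P$ and $r$. Then $C$ would be differentially algebraic as well.
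\end{proof}

\subsection{Case II: Expressions without Transcendental Root-Finding}

We next allow the parameters of special functions to vary. A \emph{building block} is an analytic germ $B(x,u_1,\ldots,u_k)$ with two properties. It can be continued along every path in $(\CC\setminus S)\times\CC^k$, for some finite set $S$. Also, the group of permutations of its branches induced by loops is solvable. Examples are all entire functions of any number of variables, $1/x$, $\log x$, and
\begin{equation}
  \label{eq:beta}
  \int_{1/2}^xt^{u_1-1}(1-t)^{u_2-1}\,\ud t
\end{equation}
together with its derivatives in $u_1$ and $u_2$. For these integrals, a loop in the commutator subgroup restores the integrand and adds a function of $(u_1,u_2)$ alone. The second derived subgroup therefore acts trivially.

The \emph{explicit functions} on a disc in the $P$-plane form the smallest class of holomorphic functions that contains $P$ and the constants and is closed under
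\begin{enumerate}
\item[(i)] substitution into a branch of a building block, the first argument avoiding $S$;
\item[(ii)] taking derivatives and antiderivatives;
\item[(iii)] taking a holomorphic root of a monic polynomial with explicit coefficients.
\end{enumerate}
An explicit function may thus involve gamma, zeta, Bessel, incomplete gamma and incomplete beta functions, and ${}_pF_q$ with $p\le q$, with all arguments and parameters depending on $P$. The ${}_2F_1$ functions of~\cite{source} reduce to incomplete beta functions, as is noted there. Its ${}_3F_2$ functions reduce to these and their parameter derivatives. All of them are therefore allowed.

\begin{theorem}
\label{th:mono}
Neither $C$ nor $a^*$ coincides with an explicit function on any open subinterval of $(0,P_2)$.
\end{theorem}

Given a countable set $Z\subset\CC$, a base point outside it and an integer $N\ge1$, let $\mathcal L_0$ be the set of loops in $\CC\setminus Z$ at that point. Let $\mathcal L_{d+1}$ consist of all finite products of loops
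\[
  (\omega_1\omega_2\omega_1^{-1}\omega_2^{-1})^N,\qquad \omega_1,\omega_2\in\mathcal L_d .
\]
The following variant of the Arnold--Khovanskii obstruction~\cite{alekseev, khovanskii} is proved in Appendix~C.

\begin{lemma}
\label{lem:tame}
For every explicit function $h$ there are $Z$, $N$ and $d$ with the following properties. The function $h$ can be continued along every path in $\CC\setminus Z$ that starts in its disc. Each germ so obtained is unchanged by every loop of $\mathcal L_d$ at its base point.
\end{lemma}

We first show that this property fails for the limit equation in~(\ref{eq:lim}). That equation can be written $\chi(z)=\zeta$, since
\begin{equation}
  \label{eq:chi}
  e^{-z}-1+\frac1{\zeta-z}=\frac{(1-e^{-z})(\chi(z)-\zeta)}{\zeta-z},\qquad
  \chi(z)\triangleq z+\frac1{1-e^{-z}} .
\end{equation}
We have $\chi'(z)=1-1/(2\cosh z-2)$. The critical points are thus $\pm z_c+2\pi ik$, where $z_c>0$ and $\cosh z_c=\frac32$, and they are simple. The critical values
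\[
  \tfrac12\pm\big(z_c+\tfrac12\sqrt5\big)+2\pi ik,\qquad k\in\mathbb Z,
\]
are pairwise distinct and form a discrete set $\Sigma$ not containing $10$. Let $z_*$ be the solution of $\chi(z)=10$ in $|z|<\frac12$, which exists and is unique by Rouch\'e's theorem.

\begin{lemma}
\label{lem:model}
Take $Z=\Sigma$ and base point $10$. For all $N$ and $d$, some loop $\omega\in\mathcal L_d$ has a lift under $\chi$ that starts at $z_*$ and ends at a point $z_{**}\ne z_*$.
\end{lemma}

\begin{proof}
For $R>10$, let $\Omega_R$ be the component of $\{|\chi|<R\}$ containing $z_*$. On the squares $\max(|\re z|,|\mathrm{Im}\,z|)=(2k+1)\pi$ we have $|\chi(z)-z|\le2$, so $\Omega_R$ is bounded. It is therefore a connected branched covering of the disc $|\zeta|<R$, of some finite degree $\nu$. Its monodromy group is transitive. It is also generated by transpositions, since the critical points are simple and have distinct values. Hence it is the full symmetric group on $\nu$ letters.

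The domains $\Omega_R$ exhaust the connected set $\CC\setminus2\pi i\mathbb Z$. For any $k$, a large enough value has a preimage near each of $k$ given poles. So $\nu\to\infty$ with $R$. Choose a prime $p>\max(N,4)$, and then $R$ such that $\nu\ge p+2$.

In the alternating group $A_\nu$, a $p$-cycle is conjugate to its square, and so is a commutator. Its $N$th power is not the identity. The $N$th powers of commutators thus generate a nontrivial normal subgroup, which by simplicity is $A_\nu$. By induction on $d$, every element of $A_\nu$ is induced by a loop of $\mathcal L_d$ lying in the disc. We take one that moves $z_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
Suppose that $C$ or $a^*$ is explicit on a subinterval of $(0,P_2)$. Take $Z$, $N$ and $d$ from Lemma~\ref{lem:tame}, and then $\omega$ from Lemma~\ref{lem:model}. The loop $\omega$ is a word in finitely many loops $\omega_1,\ldots,\omega_k$, all lying in a disc $|\zeta|<R$. We transfer it to the $P$-plane.

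Let $m$ be a large integer, and let $\re\zeta>-R$ and $|\zeta|<2m^2$. With $y=y(\ell)$ as in~(\ref{eq:scal}), consider the map
\[
  \ell\longmapsto2\pi im-\log\ell+\log(\zeta+y(\ell))
\]
on the disc $|\ell-2\pi im|\le m$. There $\re y\sim\log m$, so $\re(\zeta+y)\ge1$. The image lies within $O(\log m)$ of the centre, and the derivative is $O(1/m)$. The map therefore has a unique fixed point $\ell_m(\zeta)$, holomorphic in $\zeta$. It satisfies $\ell e^\ell-y=\zeta$, in agreement with~(\ref{eq:scal}). Moreover $\re\ell_m(m^2)=\log m+O(1)$.

We continue $r(P)$ along a path with three parts. The first runs along the real axis from the given subinterval to a small value of $P$, where $r$ is the central root by Lemma~\ref{lem:low}. The second runs within the half-plane $\re\ell>\ell_0$ to $\ell_m(m^2)$. The third is $\ell=\ell_m(\zeta)$, with $\zeta$ real and decreasing from $m^2$ to $10$. On the third part, for $|z|\le\frac12$, the continued logarithm is
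\begin{equation}
  \label{eq:branch}
  \log(1-a)=\log(\zeta-z)-\log(\zeta+y)=O(\log\log m),
\end{equation}
with principal values in the middle expression. Lemma~\ref{lem:scal} thus applies, and the continuation remains the central root. By Hurwitz's theorem, its final value of $z$ tends to $z_*$ as $m\to\infty$.

Now let $\zeta$ run along $\omega$, so that $P=\exp(-\ell_m(\zeta))$ describes a loop. The lift of $\omega$ is a compact path of simple zeros of the left side of~(\ref{eq:chi}). It does not depend on $m$, and $z\ne\zeta$ along it. In a small fixed neighbourhood of the lift, the continuation of $\log(\zeta-z)$ is bounded, so the estimate~(\ref{eq:branch}) persists. By Lemma~\ref{lem:scal} and Hurwitz's theorem, for large $m$ the zero of $\partial_rI$ can be continued along the whole loop, staying within $o(1)$ of the lift.

The identities~(\ref{eq:env}) persist under continuation. The values of $\ell$, $\Lambda$ and $y$ are the same at both ends of the loop. At the beginning,
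\[
  \frac{\ell\,a^*}{P}-y=z_*+o(1),\qquad \frac{PC'-C}{\Lambda}=\frac1{10-z_*}+o(1),
\]
by~(\ref{eq:scal}) and~(\ref{eq:lim}). At the end the same holds with $z_{**}$ in place of $z_*$. So for a fixed large $m$, the loop changes the germs of both $a^*$ and $C$.

Since $Z$ is countable, an arbitrarily small displacement of the connecting path, the base point and the loops $\exp(-\ell_m(\omega_j))$ makes them all avoid $Z$. A small enough displacement does not affect the result of the continuation. The same word in the displaced loops belongs to $\mathcal L_d$, which contradicts Lemma~\ref{lem:tame}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The expression of~\cite{source} combines hypergeometric functions with variable parameters and a transcendental root. We have shown that hypergeometric functions with fixed parameters, even with nonsingular root-finding, give the capacity on no SNR interval. We have also shown that the explicit functions of Sec.~\ref{sec:main} give it on no interval where two mass points are optimal.

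We have not extended the second result to intervals with three or more mass points. Formulas outside both classes are also not excluded, for instance those combining the Lambert function with incomplete beta functions of variable parameters. Both theorems concern exact expressions and place no limit on approximations.

\appendix

\section*{Appendix A}

This appendix gives a criterion for optimality and shows that the optimal input lies on an analytic branch. We use the oscillation theorem for the Laplace transform~\cite{karlin}. It states that the transform of a nonzero signed measure with $k$ sign changes, if convergent on $(0,\infty)$, has at most $k$ zeros there, counted with multiplicity.

A \emph{configuration} of order $n\ge2$ is a vector $\theta=(w_1,\ldots,w_n,\lambda_2,\ldots,\lambda_n,\gamma)$ with $w_j>0$, $\gamma\ge0$ and $1=\lambda_1>\cdots>\lambda_n>0$. Its input has rates $\lambda_j$ and probabilities proportional to $w_j/\lambda_j$. Define
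\begin{equation}
  F(t)=\sum_{j=1}^nw_je^{-\lambda_jt},\qquad g(t)=\log(tF(t))+\gamma t,\qquad G(\xi)=\int_0^\infty e^{-\xi t}g(t)\,\ud t .
\end{equation}
The output density is $f=F/\int F$. Since $\int\xi e^{-\xi t}\log t\,\ud t+\log\xi$ is constant,
\begin{equation}
  \label{eq:DG}
  D(\xi)-\gamma/\xi=\mathrm{const}-\xi G(\xi).
\end{equation}
Multiplying all the $w_j$ by a common factor adds a constant to $\xi G(\xi)$, so we can always arrange that $G(1)=0$. We call $\theta$ \emph{critical} at $P$ if
\begin{equation}
  \label{eq:crit}
  G(\lambda_j)=0\ \ (j\ge1),\qquad G'(\lambda_j)=0\ \ (j\ge2),\qquad \int_0^\infty(t-1-P)F(t)\,\ud t=0 .
\end{equation}
We abbreviate these $2n$ equations as $\mathcal E(\theta,P)=0$. The map $\mathcal E$ is analytic. Indeed, under small complex changes of $\theta$, the function $e^{\lambda_nt}F(t)$ stays in a compact subset of the right half-plane for all $t\ge0$.

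\begin{lemma}
\label{lem:crit}
The optimal input at $P$ comes from exactly one critical configuration, and this has $\lambda_n\le\gamma$. Conversely, every critical configuration with $\lambda_n\le\gamma$ is optimal. It satisfies $\gamma<\lambda_{n-1}$, $G'(1)<0$ and $G''(\lambda_j)>0$ for $j\ge2$, and its rates are the only zeros of $G$ in $(0,\infty)$.
\end{lemma}

\begin{proof}
The optimal input has $n\ge2$ because $C(P)>0$. Take $\gamma$ from~(\ref{eq:kkt}) and normalise so that $G(1)=0$. By~(\ref{eq:DG}), $G\ge0$ on $(0,1]$, with zeros at the rates. As $\xi^2G(\xi)\to\gamma-\lambda_n$ when $\xi\to0$, we get $\gamma\ge\lambda_n>0$. Averaging~(\ref{eq:kkt}) over the input then shows that its power is $P$. This proves~(\ref{eq:crit}). The equations $G(\lambda_1)=G(\lambda_2)=0$ determine $\gamma$ and the normalisation.

For the converse, let $k\le n-1$ be the number of rates exceeding $\gamma$. The function $g$ has the sign of $F(t)-e^{-\gamma t}/t$. This is the Laplace transform of $\sum_jw_j\delta_{\lambda_j}$ minus Lebesgue measure on $(\gamma,\infty)$, a measure with $2k+1$ sign changes. Applying the oscillation theorem twice shows that $G$ has at most $2k+1$ zeros. By~(\ref{eq:crit}) it has at least $2n-1$. So $k=n-1$, the zero at $1$ is simple, those at the other rates are double, and there are no others. Since $g(t)\to\infty$, $G$ is positive near $0$. The stated signs follow, and $G\ge0$ on $(0,1]$. By~(\ref{eq:DG}), the input is optimal.
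\end{proof}

\begin{lemma}
\label{lem:branch}
At the optimal configuration $\theta_0$ for $P_0$, the Jacobian $\partial\mathcal E/\partial\theta$ is invertible. There is hence a locally unique analytic family $\tilde\theta(P)$ of critical configurations through $\theta_0$. If $\lambda_n=\gamma$ at $P_0$, then $\lambda_n-\gamma$ has a positive derivative along this family at $P_0$.
\end{lemma}

\begin{proof}
Let $(\dot\theta,\dot P)$ solve the linearisation of~(\ref{eq:crit}), with $\dot\lambda_1=0$. Dots on functions denote the resulting variations at a fixed argument. Then
\begin{equation}
  \label{eq:lin}
  \dot G(\lambda_j)=0\ \ (j\ge1),\qquad \dot G'(\lambda_j)=-G''(\lambda_j)\dot\lambda_j\ \ (j\ge2).
\end{equation}
Also $\dot g=\dot f/f+\dot\gamma t+\mathrm{const}$, $\int\dot f=0$ and $\int t\dot f=\dot P$. Expanding $\dot f$ in the functions $e^{-\lambda_jt}$ and $te^{-\lambda_jt}$ and using~(\ref{eq:lin}), we find
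\[
  \int\frac{\dot f^2}{f}+\dot\gamma\dot P=\int\dot f\,\dot g=-\frac1{\int F}\sum_{j\ge2}w_jG''(\lambda_j)\dot\lambda_j^2\le0 .
\]
If $\dot\gamma\dot P\ge0$, then $\dot f=0$ and $\dot P=0$. In that case $\dot g$ is affine in $t$ and its transform has two zeros, so $\dot g=0$ and $\dot\theta=0$. Thus every nonzero solution has $\dot\gamma\dot P<0$, which proves invertibility.

Now let $\lambda_n=\gamma$, and normalise the tangent to the family by $\dot\gamma=1$. Since $\dot P<0$, we must show that $\dot\lambda_n<1$. Put $v_j=\dot\lambda_j+\kappa\lambda_j$. As $\dot\lambda_1=0$, we can choose $\kappa>0$ so that $\min_jv_j=\frac12$. The function $\varphi=\dot g+\kappa tg'$ satisfies
\[
  F\varphi=\sum_j(\alpha_j+c_jt)e^{-\lambda_jt},\qquad c_j=w_j(1+\kappa\gamma-v_j),
\]
for some real $\alpha_j$. In particular $c_k>0$ for some $k$, and $c_n=w_n(1-\dot\lambda_n)$.

The transform of $\varphi$ is $\hat\varphi=\dot G-\kappa(\xi G)'$. By~(\ref{eq:lin}),
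\[
  \hat\varphi(1)=-\kappa G'(1)>0,\qquad \hat\varphi(\lambda_j)=0,\quad \hat\varphi'(\lambda_j)=-v_jG''(\lambda_j)<0\quad(j\ge2).
\]
So $\hat\varphi$ has at least $2n-2$ zeros in $(0,1)$, and $\varphi$ has at least $2n-2$ sign changes. We claim that $\varphi$ takes the signs $+,-,\ldots,-,+$ at some $2n-1$ increasing points. This is clear if it has more than $2n-2$ sign changes. Otherwise $\hat\varphi$ has no further zeros, and so is positive for large $\xi$. Then $\varphi$ is positive just to the right of $0$, and the claim again follows.

Suppose that $c_n\le0$, so that $k\ne n$. Decreasing $c_n$ slightly, we obtain from $F\varphi$ a function with $c_n<0$ and the same signs at these points. It is negative for large $t$, so it has at least $2n-1$ zeros. Apply to it the operator
\[
  (\partial_t+\lambda_k)(\partial_t+\lambda_n)\prod_{j\ne k,n}(\partial_t+\lambda_j)^2,
\]
of order $2n-2$. By Rolle's theorem the result has a zero. But the result is a combination of $e^{-\lambda_kt}$ and $e^{-\lambda_nt}$ whose coefficients have the signs of $c_k(\lambda_n-\lambda_k)$ and $c_n(\lambda_k-\lambda_n)$, which are both negative. This contradiction shows that $c_n>0$.
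\end{proof}

\section*{Appendix B}

This appendix proves Proposition~\ref{prop:reg}. Fix $P_0>0$, with optimal configuration $\theta_0$ of order $n$. If $\lambda_n<\gamma$ at $P_0$, then by Lemmas~\ref{lem:crit} and~\ref{lem:branch} the analytic family $\tilde\theta(P)$ is optimal on both sides of $P_0$. Otherwise we call $P_0$ a \emph{transition}. The family is then optimal to the left of $P_0$, and has $\lambda_n>\gamma$ to the right. We study the optimal input as $P$ decreases to a transition $P_0$.

\emph{Step 1: exactly one mass point is added.} By compactness, continuity and uniqueness, the optimal input converges weakly to that at $P_0$. Its output density converges pointwise and satisfies $e^{-t}/(1+P)\le f(t)\le1$. The transform of $\log f$ therefore converges locally uniformly on $\re\xi>0$. Each rate of $\theta_0$ is a limit of rates. The equations $G=0$ at two of these show that $\gamma$ and the normalising factor converge. So $G$ converges locally uniformly as well.

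Every rate other than $1$ is a double zero of $G$. By Lemma~\ref{lem:crit} and Hurwitz's theorem, there is exactly one rate near each rate of $\theta_0$, and all other rates tend to $0$. There is at most one of the latter, since only one rate is at most $\gamma$. There is at least one, since otherwise the configuration would be $\tilde\theta(P)$, which has $\lambda_n>\gamma$. Writing $F_\theta$ for the sum belonging to a configuration $\theta$ of order $n$, we thus have
\[
  F(t)=F_\theta(t)+e^{-L-\varepsilon t},\qquad \theta\to\theta_0,\quad\varepsilon\to0,\quad L\to\infty .
\]
The last limit holds because $e^{-L}/\varepsilon\le\int F$ is bounded. As $\varepsilon<\gamma$, such a $P$ is not a transition, so $(\theta,L,\varepsilon)$ is analytic in $P$ to the right of $P_0$.

\emph{Step 2: the size of $\varepsilon$.} Put $\tau=L/(\lambda_n-\varepsilon)$. Uniformly in $t$ and $P$,
\[
  g(t)=\log t+(\gamma-\lambda_n)t+(\lambda_n-\varepsilon)\max(t-\tau,0)+O(1).
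\]
Hence
\[
  \xi^2G(\xi)=-\xi\log\xi+\gamma-\lambda_n+(\lambda_n-\varepsilon)e^{-\xi\tau}+\psi(\xi),
\]
where $\psi(\xi)=O(\xi)$ and $\psi'(\xi)=O(1)$. This function and its derivative vanish at $\xi=\varepsilon$. Since $\gamma-\lambda_n\to0$, the first condition gives $\varepsilon\tau\to\infty$. The second gives $Le^{-\varepsilon\tau}=\log(1/\varepsilon)+O(1)$. So for $P$ close to $P_0$,
\begin{equation}
  \label{eq:size}
  1/\varepsilon\le L,\qquad e^{-\varepsilon\tau}\ge1/L .
\end{equation}
We call a quantity \emph{moderate} if it is $O(L^k)$ for some $k$, and \emph{negligible} if it is $O(e^{-cL})$ for some $c>0$.

\emph{Step 3: the perturbed equations.} Let $u=e^{-L-\varepsilon t}/F_\theta$. The conditions~(\ref{eq:crit}) for order $n+1$ read
\begin{equation}
  \label{eq:sys}
  \mathcal E(\theta,P)+\mathcal R(\theta,L,\varepsilon,P)=0,\qquad G(\varepsilon)=G'(\varepsilon)=0 .
\end{equation}
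The entries of $\mathcal R$ have the forms
\[
  \int_0^\infty(-t)^ke^{-\lambda_jt}\log(1+u)\,\ud t\quad(k=0,1),\qquad e^{-L}\big(\varepsilon^{-2}-(1+P)\varepsilon^{-1}\big).
\]
Partial derivatives of $\log u$ in $(\theta,L,\varepsilon)$ of order $k\ge1$ are $O((1+t)^k)$, and $u=O(e^{t-L})$. So $\log(1+u)$ and each of its partial derivatives is $O\big((1+t)^k\min(1,e^{t-L})\big)$ for some $k$. Splitting the integrals at $t=L/2$ and using~(\ref{eq:size}), we see that $\mathcal R$ and all its partial derivatives are negligible. The partial derivatives of $G(\varepsilon)$ and $G'(\varepsilon)$ are bounded by powers of $1/\varepsilon$, and so are moderate.

Put $\eta=u/(1+u)$ and $\mu_k=\int_0^\infty t^ke^{-\varepsilon t}\eta(t)\,\ud t$. The Jacobian of $(G(\varepsilon),G'(\varepsilon))$ with respect to $(L,\varepsilon)$ is
\[
  \begin{pmatrix}-\mu_0&-\mu_1\\ \mu_1&\mu_2+G''(\varepsilon)\end{pmatrix}.
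\]
Here $G''(\varepsilon)>0$, and $\eta$ is bounded below by a positive constant for $t\ge\tau$. The determinant therefore has modulus at least
\[
  \mu_0\mu_2-\mu_1^2=\frac12\iint(t-t')^2e^{-\varepsilon(t+t')}\eta(t)\eta(t')\,\ud t\,\ud t'\ge c\,e^{-2\varepsilon\tau}\varepsilon^{-4}\ge c\,L^{-2}
\]
for some constant $c>0$. Up to a negligible error, the Jacobian of~(\ref{eq:sys}) in $(\theta,L,\varepsilon)$ is block triangular. Its diagonal blocks are this matrix and $\partial\mathcal E/\partial\theta$, whose inverse is bounded by Lemma~\ref{lem:branch}. The full Jacobian thus has a moderate inverse. Differentiating~(\ref{eq:sys}) repeatedly now shows, by induction, that every derivative of $(\theta,L,\varepsilon)$ with respect to $P$ is moderate.

\emph{Step 4: smoothness.} Let $\varrho(P)$ be the value of $\mathcal R$ at the optimum for $P>P_0$, and let $\varrho(P)=0$ for $P\le P_0$. By Step~3 and the chain rule, $\varrho$ and all its derivatives tend to $0$ as $P$ decreases to $P_0$. So $\varrho$ is infinitely differentiable. By Lemma~\ref{lem:branch}, the equation $\mathcal E(\theta,P)+\varrho=0$ has a unique solution $\theta=\Theta(P,\varrho)$ near $\theta_0$, with $\Theta$ analytic. Hence $\theta(P)=\Theta(P,\varrho(P))$ on both sides of $P_0$, and its component $\gamma(P)$ is infinitely differentiable.

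Since $\gamma(P)$ is a continuous choice of supergradient of the concave function $C$, we have $C'=\gamma$. This proves the first two assertions of Proposition~\ref{prop:reg}. The number of mass points is locally constant away from transitions. At a transition it is unchanged just to the left and larger by one just to the right. It is therefore nondecreasing, and an open interval on which it is constant contains no transition. This proves the remaining assertions.\qed

\section*{Appendix C}

This appendix proves Lemma~\ref{lem:tame}. Call a function \emph{tame} if it has the properties stated there. Each $\mathcal L_d$ is closed under products and inverses, so $\mathcal L_{d+1}\subset\mathcal L_d$. The properties therefore survive enlarging $Z$, increasing $d$, and replacing $N$ by a multiple. Finitely many tame functions can thus be given the same $Z$, $N$ and $d$. Tameness may be checked on a smaller disc, since a disc minus a countable set is path-connected.

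We also use the Poincar\'e--Volterra theorem. It implies that the continuations of a nonconstant analytic function take a given value at only countably many points. The constants and $P$ are tame, and we check the three operations in turn.

(i) Let $h=B(h_0,\ldots,h_k)$, with the $h_j$ tame. Add to $Z$ the points at which some continuation of $h_0$ takes a value in $S$. Then $h$ can be continued along all paths avoiding $Z$. The map $(h_0,\ldots,h_k)$ sends loops of $\mathcal L_d$ to loops in $(\CC\setminus S)\times\CC^k$, and it respects products and inverses. It therefore sends $\mathcal L_{d+j}$ into the $j$th derived subgroup of the fundamental group of that space. For large $j$ this subgroup fixes every branch of $B$, so $h$ is tame.

(ii) Derivatives of tame functions are clearly tame. If $h'$ is tame, then $h$ can be continued along the same paths. Each loop of $\mathcal L_d$ adds a constant to $h$, and these constants add under products of loops. Hence $\mathcal L_{d+1}$ fixes $h$.

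(iii) Let $h$ be a root of a monic polynomial with tame coefficients. Replace this polynomial by the minimal polynomial of $h$ over the field that the coefficients generate, and let $k$ be its degree. By (i), its coefficients are tame on a smaller disc. Its discriminant is not identically zero, and we add to $Z$ the zeros of all continuations of the discriminant. The roots can then be continued along all paths avoiding $Z$, and the loops of $\mathcal L_d$ permute them. After $N$ is replaced by $k!\,N$, every loop of $\mathcal L_{d+1}$ induces the identity permutation.\qed

\end{document}
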